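\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\def\Cbb{\mathbb{C}}
\def\Dbb{\mathbb{D}}
\def\Tbb{\mathbb{T}}
\def\eps{\varepsilon}
\def\diag{\mathrm{diag}}
\def\isym{\mathfrak{i}}
\def\Pc{\mathcal{P}}
\def\Ic{\mathcal{I}}
\def\Jc{\mathcal{J}}

\begin{document}

\title{On the depth of passive cascade realizations of linear quantum
stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer function of a passive linear quantum stochastic system with $n$
modes can be realized by a chain of $n$ cavities. This paper asks how short a
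passive cascade can be when each stage may hold many cavities side by side,
auxiliary vacuum fields are available, and an error $\eps\le 1/2$ is allowed,
uniformly over all frequencies. No feedback, direct interaction, amplification
or added delay is used. It is proved that
$O(\eps^{-1}\log(1/\eps)\log(2+\eps\tau))$ stages suffice, where $\tau$ is the
delay-bandwidth product of the system, and that $O(\sqrt{n\log(1/\eps)})$
stages suffice whatever $\tau$ is. Conversely, every minimal system with one
field needs $\Omega(\log n)$ stages, and for $\eps\le1/4$ some systems with
$\tau\le 2n^2$ need $\Omega(\min\{1/\eps,\sqrt n\})$. This determines the
worst-case depth up to logarithmic factors when $\tau\le2n^2$ and
$n^{-O(1)}\le\eps\le1/4$. A further construction also counts beamsplitters. For
a fixed error and a fixed number of fields, it has nearly linear size in $\tau$
and $O(\log^3(2+\tau))$ components on each optical path.
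\end{abstract}

\section{Background and Motivation}

Network synthesis asks how a prescribed linear quantum stochastic system can be
assembled from simple optical devices. The general solution of Nurdin, James
and Doherty \cite{NJD08} needs direct interactions between oscillators, which
are hard to engineer in large numbers. Nurdin \cite{Nurd10} showed that they
are unnecessary for passive systems if only the transfer function matters. A
system with $n$ modes is then equivalent to a pure cascade of $n$ one-mode
oscillators. This extended a generic result of Petersen \cite{Pet11} and is the
quantum form of Potapov's factorization \cite{Pot60}. Cascade realizations were
later found for generic active systems \cite{NGP16}.

The purpose of these results is to make large systems practical, but they leave
an obstacle in place: the cascade has $n$ stages. If there is one field, every
photon is reflected from all $n$ cavities, and a fixed insertion loss per cavity
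makes the transmission decay exponentially in $n$. Passive architectures that
place the oscillators side by side bring back direct interactions \cite{GZ15} or
feedback loops \cite{GP15}. A partial fraction expansion does not solve the
problem either, because passive splitting and recombination of its terms
attenuates the signal.

This paper shows that a much shorter passive cascade will do if additional
cavities, auxiliary vacuum fields and a uniform error $\eps$ are allowed. Let
$\tau$ be the delay-bandwidth product of the system, defined in
(\ref{eq:tau}) below. We obtain cascades of depth
\[
O\big(\eps^{-1}\log(1/\eps)\log(2+\eps\tau)\big)
\qquad\hbox{and}\qquad O\big(\sqrt{n\log(1/\eps)}\big),
\]
with constants independent of the number of fields. For fixed $\eps$ and $\tau$
polynomial in $n$, the depth thus falls from $n$ to $O(\log n)$. We prove that
this order is optimal for {\em every} minimal single-field system in that
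regime. We also prove that the factors $1/\eps$ and $\sqrt n$ are necessary in
the worst case. Depth counts stages of cavities only, so we give a third
construction in which beamsplitters are counted too. For a fixed error and
number of fields, its optical paths have length polylogarithmic in $\tau$. To
our knowledge, no sublinear depth bound for general passive systems built from
passive components was known.

Several ideas come from other fields. Products of constant and diagonal factors
occur in the factorization theorem of Blecher and Paulsen \cite{BP91}, which
does not bound their length. A cascade can also be read as a quantum query
algorithm whose input is the frequency. What we call load then corresponds to
the unidirectional adversary bound of Belovs and Yolcu \cite{BY23}, and we use
their idea of a weak catalyst signal. Laneve \cite{Lan25} applied that bound to
quantum signal processing, where the standard circuits have length equal to the
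degree. Our lower bounds adapt the arguments for ordered search \cite{HNS02} and
unordered search \cite{BBBV97}. The main new steps are two load estimates for
rational inner matrix functions, and a catalyst that reproduces itself. The
latter turns load into depth at a cost of $\log(1/\eps)$, in place of the
$1/\eps^2$ of the general conversion in \cite{BY23}.

Section \ref{sec:prelim} fixes notation and recalls passive systems, and section
\ref{sec:problem} defines the depth of a realization. Section \ref{sec:conds}
gives a sufficient condition for small depth. The three constructions are in
section \ref{sec:upper} and the lower bounds in section \ref{sec:lower}. Section
\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\isym=\sqrt{-1}$, $\Dbb$ for the open unit disc, $\Tbb$ for the unit
circle and $^\dag$ for the conjugate transpose. The Euclidean, operator and
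Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$, and
$\|F\|_\infty=\sup_{\Tbb}\|F\|$. Logarithms are natural, and $\lesssim$ denotes
inequality up to an absolute constant. For $a\in\Dbb$ put
\[
b_a(z)=\frac{z-a}{1-\bar az},\qquad k_a(z)=\frac{1-|a|^2}{|1-\bar az|^2}.
\]
Two elementary facts will be used. The first follows by polarization, and the
second by separation and induction on the dimension.
\begin{itemize}
\item[(F1)] If two analytic matrix functions satisfy
$F_1^\dag F_1=F_2^\dag F_2$ on $\Dbb$, then after padding with zero rows,
$F_2=SF_1$ for a constant unitary $S$.
\item[(F2)] If an integrable function takes values in a finite-dimensional
convex cone containing $0$, closed or not, then its integral lies in that cone.
\end{itemize}

\subsection{Passive linear quantum stochastic systems}
A passive system with $m$ fields and a vector $\mathbf a$ of $n$ annihilation
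operators has a unitary scattering matrix $S$, a coupling vector $K\mathbf a$
and a Hamiltonian $\mathbf a^\dag\Omega\mathbf a$. Its transfer function on the
annihilation fields is
\[
\Xi(s)=\big(I-K(sI+\isym\Omega+\tfrac12K^\dag K)^{-1}K^\dag\big)S .
\]
We discard modes that do not affect $\Xi$. The system is then minimal, and $n$
is the McMillan degree of $\Xi$. We assume $n\ge1$.

Fix any centre frequency $\omega_0$ and bandwidth $\Delta>0$, and put
\[
G(z)=\Xi(s),\qquad z=\frac{\Delta-(s-\isym\omega_0)}{\Delta+(s-\isym\omega_0)}.
\]
Then $G$ is a rational {\em inner} function: it is analytic on the closed disc
and unitary on $\Tbb$. We identify the system with $G$, and define its {\em
delay-bandwidth product} as
\begin{equation}
\tau=\|G'\|_\infty=\sup_\omega\frac{\Delta^2+(\omega-\omega_0)^2}{2\Delta}
\Big\|\frac{d}{d\omega}\Xi(\isym\omega)\Big\|. \label{eq:tau}
\end{equation}

A {\em cavity} is a passive system with $m=n=1$. Up to a constant phase its
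transfer function is $b_a$, and each $a\in\Dbb$ arises from some detuning and
linewidth. A passive one-mode oscillator with $m$ fields has transfer function
$S_1\diag(b_a,1,\ldots,1)S_0$ with $S_0,S_1$ unitary. By
\cite[Theorem 7]{Nurd10}, $G$ is a product of $n$ such factors. Suppose, for
instance, that the poles of $\Xi$ are $-\gamma_j/2+\isym\omega_j$, with
$|\omega_j-\omega_0|\le\Delta$ and $\gamma\le\gamma_j\le\Delta$.
Differentiating the product then gives $\tau\le7n\Delta/\gamma$.

\section{Synthesis by layered cascades}
\label{sec:problem}

A {\em layer} is a concatenation of cavities and free fields, in the sense of
\cite{GJ09}. Its transfer function is
$\diag(b_{a_1},\ldots,b_{a_k},1,\ldots,1)$.

\begin{definition}
A {\em layered cascade of depth $d$} is a series connection on finitely many
fields with transfer function
\[
S_d\,O_d(z)\,S_{d-1}\cdots S_1\,O_1(z)\,S_0,
\]
where the $O_j$ are layers and the $S_j$ are constant unitary matrices. It is an
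{\em $\eps$-realization} of $G$ if its upper left $m\times m$ block $F$
satisfies $\|F-G\|_\infty\le\eps$. The least depth of an $\eps$-realization is
denoted by $d(G,\eps)$.
\end{definition}

\begin{remark}
Any network of cavities, beamsplitters and phase shifters without loops is a
layered cascade, whose depth is the largest number of cavities on a path. The
result of \cite{Nurd10} gives $d(G,0)\le n$. In an $\eps$-realization the
auxiliary inputs are in the vacuum state, and they reach the $m$ outputs with
total weight $I-FF^\dag\le2\eps I$.
\end{remark}

\section{A condition for realizability in small depth}
\label{sec:conds}

A rational inner function of degree $n$ has a minimal realization
\[
G(z)=D+zCX(z),\qquad X(z)=(I-zA)^{-1}B,
\]
in which $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is unitary
and the $n\times n$ matrix $A$ has its spectrum in $\Dbb$. For
$\xi=(x,u)\in\Cbb^{n+m}$ we write $x_+=Ax+Bu$ and $y=Cx+Du$. The {\em steady
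state} $\xi(z,u)=(zX(z)u,u)$ has $x_+=X(z)u$, $x=zx_+$ and $y=G(z)u$. By
controllability, the steady states with $z\in\Tbb$ span $\Cbb^{n+m}$.

For a Hermitian matrix $P$ define the form
\begin{equation}
\begin{split}
\Gamma_P(\xi)&=|u|^2+x^\dag Px-x_+^\dag Px_+\\
&=|y|^2+x_+^\dag(I-P)x_+-x^\dag(I-P)x,
\end{split}\label{eq:Gamma}
\end{equation}
and let $\Pc=\{P:\Gamma_P\ge0\}$. This set is convex and contains $0$ and $I$.
Taking $u=0$, and then $y=0$, gives $P\ge A^\dag PA$ and
$I-P\ge A(I-P)A^\dag$ on $\Pc$. Hence $0\le P\le I$ there.

For $P\in\Pc$ write $\Gamma_P(\xi)=|\Lambda\xi|^2$, and define
$\Psi_P(z)u=\Lambda\xi(z,u)$. Then
\begin{equation}
I-\Psi_P(z')^\dag\Psi_P(z)=(1-\bar z'z)X(z')^\dag PX(z). \label{eq:kernel}
\end{equation}
In particular $\Psi_P$ is isometric on $\Tbb$. We may take $\Psi_0=I$ and
$\Psi_I=G$. We use the Kalman-Yakubovich-Popov lemma \cite{Ran96} in the
following form.
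\begin{itemize}
\item[(F3)] If a Hermitian form $\Jc\ge0$ satisfies
$\Jc(\xi(z,u))\le\kappa|u|^2$ for all $z\in\Tbb$ and all $u$, where $\kappa>0$,
then $\Jc\le\kappa\Gamma_P$ for some $P\in\Pc$.
\end{itemize}

\begin{definition}
A {\em resolution} of a matrix $Q\ge0$ is a finite family of points
$a_k\in\Dbb$ and matrices $E_k\ge0$ with $\sum_kE_k=Q$. Its {\em intake} is the
form
\[
\Ic(\xi)=\sum_k\frac{|E_k^{1/2}(x_+-\bar a_kx)|^2}{1-|a_k|^2},
\]
and its {\em load} is the maximum of $\Ic(\xi(z,u))$ over $z\in\Tbb$ and
$|u|=1$. The function $G$ is {\em $\kappa$-light} if, for every $P\in\Pc$ with
$I/4\le P\le3I/4$, both $P$ and $I-P$ have resolutions of load at most $\kappa$.
\end{definition}

Resolutions can be scaled and joined, and their intakes then scale and add. The
intake is the power entering a layer of cavities $b_{a_k}$, as the next proof
shows.

\begin{lemma}
\label{lm:layer}
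Let $Q$ have a resolution with intake $\Ic$. Let $\Lambda,\Lambda'$ be matrices
such that, for all $\xi$,
\[
\Ic(\xi)\le|\Lambda\xi|^2,\qquad
|\Lambda'\xi|^2=|\Lambda\xi|^2+x^\dag Qx-x_+^\dag Qx_+ .
\]
Then a layered cascade of depth one maps $\Lambda\xi(z,u)$ to $\Lambda'\xi(z,u)$
for all $z$ and $u$, both being padded with zeros.
\end{lemma}
\begin{proof}
By the inequality, a constant unitary maps $\Lambda\xi$ to the vectors
$(1-|a_k|^2)^{-1/2}E_k^{1/2}(x_+-\bar a_kx)$ together with a remainder. Pass
each entry of the $k$th vector through a cavity $b_{a_k}$. In steady state this
replaces $x_+-\bar a_kx$ by $x-a_kx_+$. Since
\[
|x-ax_+|^2-|x_+-\bar ax|^2=(1-|a|^2)(|x|^2-|x_+|^2),
\]
the result is a linear function of $\xi$ with squared norm $|\Lambda'\xi|^2$. A
second constant unitary maps it to $\Lambda'\xi$.
\end{proof}

We next find a signal $\Psi_P$ that supplies the intake both for producing more
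of itself and for its own conversion into $G$.

\begin{lemma}
\label{lm:self}
If $G$ is $\kappa$-light, there are $P\in\Pc$ and resolutions of $P$ and $I-P$
whose intakes sum to at most $16\kappa\Gamma_P$.
\end{lemma}
\begin{proof}
Applying (F3) to the form $|\xi|^2$ gives $P^\circ\in\Pc$ with
$\Gamma_{P^\circ}>0$. Start from $P_0=(P^\circ+I)/4$. Given $P_j$, choose
resolutions of $P_j$ and $I-P_j$ with load at most $\kappa$, and let $\Jc_j$ be
the sum of their intakes. By (F3), $\Jc_j\le2\kappa\Gamma_{P_j'}$ for some
$P_j'\in\Pc$. Put $P_{j+1}=(P^\circ+P_j'+I+0)/4$.

Each $P_j$ is an average of four elements of $\Pc$, among them $P^\circ$, $I$
and $0$. So $I/4\le P_j\le3I/4$, and the recursion can continue. Since
$\Gamma_P$ is affine in $P$, we also have $\Gamma_{P_j}\ge\Gamma_{P^\circ}/4$
and $\Jc_j\le8\kappa\Gamma_{P_{j+1}}$.

Let $P=k^{-1}\sum_{j<k}P_j$ and average the resolutions. Their total intake is
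at most $8\kappa(\Gamma_P+\Gamma_{P_k}/k)$. The set $\Pc$ is bounded and
$\Gamma_P\ge\Gamma_{P^\circ}/4>0$, so $\Gamma_{P_k}/k\le\Gamma_P$ for large $k$.
\end{proof}

\begin{theorem}
\label{th:depth}
Let $G=G_\nu\cdots G_1$, where each $G_i$ is a $\kappa$-light rational inner
function and $\kappa\ge1$. Then, for $0<\eps\le1/2$,
\[
d(G,\eps)\lesssim\kappa\big(\nu+\log(1/\eps)\big).
\]
\end{theorem}
\begin{proof}
Let $\Psi^{(i)}$ be the function $\Psi_P$ given by Lemma \ref{lm:self} for
$G_i$. Define
\[
F_0=I,\qquad F_{2i-1}=\Psi^{(i)}F_{2i-2},\qquad F_{2i}=G_iF_{2i-2}.
\]
All these functions are isometric on $\Tbb$. For a probability vector
$w=(w_0,\ldots,w_{2\nu})$, let $F[w]$ be the column with blocks $\sqrt{w_s}F_s$.

We claim that one layer can move a weight $\theta_s$ from position $s-1$ to
position $s$, simultaneously for $s=1,\ldots,2\nu$, provided that
\begin{equation}
0\le\theta_s\le\min\{w_{s-1},w_s\}/(16\kappa). \label{eq:rate}
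\end{equation}
Constant unitaries can split and merge multiples of the same signal. It is
therefore enough to treat, for each $i$ in parallel, the pair
$(\sqrt{\theta_{2i-1}}F_{2i-2},\sqrt{w_{2i-1}}F_{2i-1})$. In the realization of
$G_i$, driven by the output of $F_{2i-2}$, this pair has squared norm
$\theta_{2i-1}\Gamma_0+w_{2i-1}\Gamma_P$. By (\ref{eq:rate}), the matrix
$Q=\theta_{2i-1}P+\theta_{2i}(I-P)$ has a resolution with intake at most
$w_{2i-1}\Gamma_P$. Lemma \ref{lm:layer} then produces the pair with squared
norm $(w_{2i-1}+\theta_{2i-1}-\theta_{2i})\Gamma_P+\theta_{2i}\Gamma_I$. This
proves the claim.

Let $\sigma(t)=1/(1+e^{-t})$, and define $w(t)$ by
$\sum_{j\ge s}w_j(t)=\sigma(t-s)$ for $1\le s\le2\nu$. Since
$|(\log\sigma')'|\le1$, both $w_{s-1}(t)$ and $w_s(t)$ are at least
$\sigma'(t-s)/e$. For $0<h\le1$, passing from $w(t)$ to $w(t+h)$ requires
\[
\theta_s=\sigma(t+h-s)-\sigma(t-s)\le eh\,\sigma'(t-s).
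\]
So (\ref{eq:rate}) holds with $h=1/(16e^2\kappa)$.

Put $L=\log(8/\eps^2)$. A cascade of $\lceil(2\nu+2L)/h\rceil$ layers maps
$F[w(-L)]$ exactly to $F[w(t)]$ for some $t\ge2\nu+L$. On $\Tbb$, the first of
these differs from the column $(I,0,\ldots,0)$ by
$(2-2\sqrt{w_0})^{1/2}\le(2e^{-L})^{1/2}=\eps/2$ in norm. Likewise, the second
is within $\eps/2$ of $(0,\ldots,0,G)$. The cascade is unitary on $\Tbb$, so
after a permutation of its outputs it is an $\eps$-realization of $G$.
\end{proof}

\section{Shallow realizations of passive systems}
\label{sec:upper}

\subsection{Square-root depth}

\begin{lemma}
\label{lm:sqrt}
Every rational inner function of degree $n$ is $3\sqrt n$-light.
\end{lemma}
\begin{proof}
Let $P\in\Pc$, and let $Q$ be $P$ or $I-P$. The intakes of the resolutions of
$Q$ form a convex set. The evaluations at $\xi(z,u)$, for $z\in\Tbb$ and
$|u|=1$, have a compact convex hull. By the minimax theorem it suffices to prove
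the following. For finitely many $z_j\in\Tbb$ and $u_j$ with $\sum_j|u_j|^2=1$,
some resolution has
\begin{equation}
\sum_j\Ic(\xi(z_j,u_j))\le\tfrac32\sqrt{2n}. \label{eq:goal}
\end{equation}

Let $Y$ have columns $Q^{1/2}X(z_j)u_j$, and put $M=Y^\dag Y$ and
$T=\diag(z_j)$. The rank of $M$ is at most $n$. By (\ref{eq:kernel}),
$M-T^\dag MT$ is a difference of two Gram matrices of trace one. Hence
\[
\|[M,T]\|_2^2=\|M-T^\dag MT\|_2^2\le2.
\]
The function $h(s)=2s^2e^{-s}$ satisfies
\[
\int_0^\infty\frac{h(s)^2}{s^2}ds=1,\qquad
\int_0^\infty\frac{h(s)^2}{s}ds=\int_0^\infty\frac{h'(s)^2}{s}ds=\frac32 .
\]
For $R_t=h(M/t)$ it follows that
\begin{equation}
\int_0^\infty R_t^2dt=M,\quad
\int_0^\infty\|R_t\|_2^2\frac{dt}{t}\le\frac{3n}2,\quad
\int_0^\infty\|[R_t,T]\|_2^2\,t\,dt\le3. \label{eq:Rt}
\end{equation}
For the last inequality, compare entries in an eigenbasis of $M$. If
$\alpha<\beta$ are two eigenvalues, the Cauchy-Schwarz inequality gives
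\[
\int_0^\infty|h(\beta/t)-h(\alpha/t)|^2t\,dt
\le(\beta-\alpha)\int_\alpha^\beta\!\!\int_0^\infty h'(s/t)^2\frac{dt}{t}\,ds
=\tfrac32(\beta-\alpha)^2 .
\]

The $k$th row of $R_t$ equals $c_{t,k}^\dag Y$ for a unique $c_{t,k}$ in the
range of $Y$. By (\ref{eq:Rt}), $\int\sum_kc_{t,k}c_{t,k}^\dag dt$ is the
orthogonal projection $\Pi$ onto that range. Assign the matrix
$Q^{1/2}c_{t,k}c_{t,k}^\dag Q^{1/2}dt$ to the point
\[
a=\frac{1-\gamma}{1+\gamma}\,z_k,\qquad\gamma=\frac1{t\sqrt{2n}} .
\]
Assign $Q^{1/2}(I-\Pi)Q^{1/2}$ to $a=0$. This last term contributes nothing to
(\ref{eq:goal}). For the others,
\[
\frac{|1-\bar az_j|^2}{1-|a|^2}
=\gamma+\frac{1-\gamma^2}{4\gamma}|z_j-z_k|^2
\le\gamma+\frac{|z_j-z_k|^2}{4\gamma}.
\]
Multiply by $|(R_t)_{kj}|^2$, sum over $j,k$ and integrate. By (\ref{eq:Rt}),
the left side of (\ref{eq:goal}) is at most
\[
\int_0^\infty\Big(\gamma\|R_t\|_2^2+\frac{\|[R_t,T]\|_2^2}{4\gamma}\Big)dt
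\le\tfrac32\sqrt{2n}.
\]
By (F2), a finite resolution of $Q$ attains the same value.
\end{proof}

\begin{theorem}
\label{th:sqrt}
Every passive system with $n$ modes and any number of fields satisfies
$d(G,\eps)\lesssim\sqrt{n\log(1/\eps)}$ for $0<\eps\le1/2$.
\end{theorem}
\begin{proof}
Let $\nu=\lceil\log(1/\eps)\rceil$. If $\nu\ge n$, use $d(G,0)\le n$. Otherwise,
group the $n$ one-mode factors of $G$ into $\nu$ factors of degree at most
$\lceil n/\nu\rceil$. Lemma \ref{lm:sqrt} and Theorem \ref{th:depth} give
$d(G,\eps)\lesssim\nu\sqrt{n/\nu}$.
\end{proof}

\subsection{Logarithmic depth}

The load is far smaller when $G$ is uniformly contractive inside the disc. The
proof uses a matrix-weighted form of the Littlewood-Paley identity; see
\cite{Gar81} for the classical one.

\begin{lemma}
\label{lm:log}
Let $N\ge2$ and $0<\delta\le1$. Suppose that a rational inner function $G$
satisfies $\|G'\|_\infty\le N/\delta$ and
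\[
1-\|G(a)\|^2\ge\delta\min\{1,N(1-|a|)\}\qquad(a\in\Dbb).
\]
Then $G$ is $\kappa$-light for some $\kappa\lesssim\delta^{-1}\log N$.
\end{lemma}
\begin{proof}
Fix $P\in\Pc$ with $I/4\le P\le3I/4$, and let $Q$ be $P$ or $I-P$. Put
$\eta(a)=\frac\delta4\min\{1,N(1-|a|)\}$.

{\em Step 1: a contractive function associated with $Q$.} We find rational
functions $g$ and $U$, analytic and contractive on the closed disc, such that
$g$ is square, $1-\|g(a)\|^2\ge\eta(a)$, and
\begin{equation}
(1-\bar z'z)X(z')^\dag QX(z)=U(z')^\dag\big(I-g(z')^\dag g(z)\big)U(z).
\label{eq:gU}
\end{equation}
Choose $\Lambda$ square in the definition of $\Psi_P$. If $Q=P$, take
$g=[\Psi_P\;\;0]$ and $U=[I\;\;0]^\dag$. This works by (\ref{eq:kernel}), which
also gives $I-\Psi_P^\dag\Psi_P\ge(I-G^\dag G)/4$.

If $Q=I-P$, let $\tilde\xi(z,y)$ be the vector $\xi$ with output $y$ and
$x_+=\bar zx$. By unitarity it has $x=(I-\bar zA^\dag)^{-1}C^\dag y$ and
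$u=G(z)^\dag y$. Define an analytic function $\Phi$ by
$\Phi(z)^\dag y=\Lambda\tilde\xi(z,y)$. The second line of (\ref{eq:Gamma})
gives
\[
|y|^2-|\Phi^\dag y|^2=(1-|z|^2)x^\dag Qx,\qquad
|y|^2-|G^\dag y|^2=(1-|z|^2)|x|^2,
\]
so $I-\Phi\Phi^\dag\ge(I-GG^\dag)/4$. On $\Tbb$ the vector $\tilde\xi(z,y)$ is a
steady state. Hence $\Phi^\dag=\Psi_PG^\dag$ there, and $\Phi\Psi_P=G$
identically. Take $U=\Psi_P$, and let $g$ be $\Phi$ padded with zero rows. Again
(\ref{eq:gU}) follows from (\ref{eq:kernel}).

{\em Step 2: a decomposition of $Q$.} The function $Z=(I+g)(I-g)^{-1}$ has
Hermitian part
\begin{equation}
\begin{split}
W&=(I-g^\dag)^{-1}(I-g^\dag g)(I-g)^{-1}\\
&=(I-g)^{-1}(I-gg^\dag)(I-g^\dag)^{-1}>0
\end{split}\label{eq:W}
\end{equation}
on $\Dbb$. By the Herglotz theorem there are a Hermitian $H$ and a positive
matrix measure $\mu$ on $\Tbb$ with
\[
Z(z)=\isym H+\int\frac{\lambda+z}{\lambda-z}\,d\mu(\lambda),\qquad
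W(a)=\int k_a\,d\mu.
\]
For $z\in\Dbb$, associate with $x=X(z)u$ the function
\[
\phi_x(\lambda)=\frac{f}{1-\bar\lambda z},\qquad f=(I-g(z))U(z)u .
\]
We have
\[
\int\frac{(1-\bar z'z)\,d\mu}{(1-\lambda\bar z')(1-\bar\lambda z)}
=\frac{Z(z')^\dag+Z(z)}2 .
\]
Together with (\ref{eq:gU}), this gives
$\int\phi_{x'}^\dag d\mu\,\phi_x=x'^\dag Qx$. The vectors $X(z)u$ span
$\Cbb^n$. So $x\mapsto\phi_x$ extends to a linear map from $\Cbb^n$ to
$L^2(\mu)$, and each $\phi_x$ has a continuous representative.

Put $M(a)=\int k_a\,d\mu\,\phi_x$. Both $M$ and $W$ are harmonic, and
differentiation gives
\[
\nabla^2(M^\dag W^{-1}M)=2J_a(x),\qquad
J_a(x)=\big|W^{-1/2}\big(\nabla M-(\nabla W)W^{-1}M\big)\big|^2 .
\]
Here the squared norm is summed over the two real partial derivatives in $a$.
Each $J_a$ is a nonnegative Hermitian form in $x$. Next,
\[
\int k_a\,\phi_x^\dag d\mu\,\phi_x-M^\dag W^{-1}M
=\min_c\int k_a\,(\phi_x-c)^\dag d\mu\,(\phi_x-c).
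\]
Average this over a circle $|a|=\varrho$. The first term becomes $x^\dag Qx$.
The right side tends to zero as $\varrho\to1$, as one sees by taking
$c=\phi_x(a/|a|)$. Green's formula now yields, with $d^2a$ the area element,
\begin{equation}
x^\dag Qx=|W(0)^{-1/2}M(0)|^2+\frac1\pi\int_{\Dbb}J_a(x)\log\frac1{|a|}\,d^2a .
\label{eq:LP}
\end{equation}

{\em Step 3: a pointwise estimate.} Let $x=X(z)u$ with $|u|=1$, and put
$u'=U(z)u$. From
\[
\frac{k_a(\lambda)}{1-\bar\lambda z}=\frac{k_a(\lambda)}{1-\bar az}
+\frac{z(1-|a|^2)}{1-\bar az}\cdot\frac{\lambda}{(\lambda-a)(\lambda-z)}
\]
and the representation of $Z$, we obtain
\begin{equation}
M(a)=\frac{W(a)f}{1-\bar az}+\frac{z(1-|a|^2)}{(1-\bar az)(z-a)}\,f_1,
\qquad W(a)f=f_2-f_1, \label{eq:M}
\end{equation}
where
\begin{align*}
f_1&=\tfrac12(Z(z)-Z(a))f=(I-g(a))^{-1}(g(z)-g(a))u',\\
f_2&=\tfrac12(Z(z)+Z(a)^\dag)f=(I-g(a)^\dag)^{-1}(I-g(a)^\dag g(z))u'.
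\end{align*}
With the right-hand expressions for $f_1$ and $f_2$, (\ref{eq:M}) extends by
continuity to $z\in\Tbb$, which we now assume. By (\ref{eq:W}),
$|W(a)^{-1/2}f_i|\le2\eta(a)^{-1/2}$ for $i=1,2$. In particular, the first term
of (\ref{eq:LP}) is $\lesssim1/\delta$.

Fix $a_0\in\Dbb$. Replacing $M$ by the harmonic function
$\tilde M=M-Wf/(1-\bar a_0z)$ does not change $J_a$. On the disc
$|a-a_0|\le(1-|a_0|)/2$, the quantities $1-|a|$, $|z-a|$, $\eta(a)$ and $W(a)$
are comparable to their values at $a_0$, the last by Harnack's inequality. On
that disc, (\ref{eq:M}) therefore gives
\[
|W(a_0)^{-1/2}\tilde M(a)|\lesssim\frac{1-|a_0|}{\eta(a_0)^{1/2}|z-a_0|^2}.
\]
Apply the interior gradient estimate for harmonic functions to
$W(a_0)^{-1/2}\tilde M$ and to $W(a_0)^{-1/2}WW(a_0)^{-1/2}$. Since $a_0$ is
arbitrary, we get
\begin{equation}
J_a(x)\lesssim\frac1{\eta(a)|z-a|^4}. \label{eq:J}
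\end{equation}

{\em Step 4: the resolution.} Let $\rho=1-1/N$. Assign the first form in
(\ref{eq:LP}) to the point $0$. Assign the integrand at $a$ to $\hat a=a$ if
$|a|\le\rho$, and to $\hat a=\rho a/|a|$ otherwise. The intake at $\xi(z,u)$ is
then (\ref{eq:LP}) for $x=X(z)u$, with the integrand multiplied by
$|z-\hat a|^2/(1-|\hat a|^2)$. We split the integral into three regions.

By (\ref{eq:J}), the region $|a|\le\rho$ contributes
\[
\lesssim\frac1\delta\int_{|a|\le\rho}\frac{\log(1/|a|)}{1-|a|^2}
\frac{d^2a}{|z-a|^2}\lesssim\frac{\log N}\delta .
\]
Where $|a|>\rho$ and $|z-a|\ge1/N$, the multiplier is at most $4N|z-a|^2$, and
$\log(1/|a|)/\eta(a)\lesssim1/(\delta N)$. This region contributes
$\lesssim\delta^{-1}\int|z-a|^{-2}d^2a\lesssim1/\delta$, because it has width
$1/N$. Where $|z-a|<1/N$, the multiplier is at most $4/N$. By (\ref{eq:LP}),
this region contributes at most $4x^\dag Qx/N\le4/\delta$. Here we used
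$|X(z)u|^2\le\|G'\|_\infty$, which follows from (\ref{eq:kernel}) with $P=I$ by
a radial limit.

The load is thus $\lesssim\delta^{-1}\log N$. The intake is finite on a spanning
set, so it is an integrable form. By (F2), a finite resolution of $Q$ has the
same intake.
\end{proof}

A general system need not satisfy the hypothesis of Lemma \ref{lm:log} with a
useful $\delta$. We enforce it by appending a comb of narrow resonances, and
then remove the comb by averaging over its position.

\begin{theorem}
\label{th:log}
Every passive system with delay-bandwidth product $\tau$, and any numbers of
modes and fields, satisfies
\[
d(G,\eps)\lesssim\frac1\eps\,\log\frac1\eps\,\log(2+\eps\tau)
\qquad(0<\eps\le1/2).
\]
\end{theorem}
\begin{proof}
Put $r=1-\eps/2$ and $N=2+\lfloor\eps\tau\rfloor$. For $\beta\in\Tbb$ let
\[
\varphi_\beta(z)=\frac{r+\beta z^N}{1+r\beta z^N}.
\]
Then $\|(\varphi_\beta G)'\|_\infty\le\tau+4N/\eps\le5N/\eps$, and
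\[
1-|\varphi_\beta(a)|^2\ge\frac{1-r}{1+r}(1-|a|^{2N})
\ge\frac\eps8\min\{1,N(1-|a|)\}.
\]
So Lemma \ref{lm:log} applies to the inner function $\varphi_\beta G$ with
$\delta=\eps/8$. By Theorem \ref{th:depth} with $\nu=1$, this function has an
$(\eps/4)$-realization of the stated depth.

The mean of $\varphi_\beta$ over the $k$th roots of unity $\beta$ tends to $r$,
uniformly on $\Tbb$, as $k\to\infty$. Choose $k$ so that it is within $\eps/4$
of $r$. Split the input into $k$ equal parts, pass them in parallel through the
$k$ realizations, and recombine them with the inverse splitter. This averages
the transfer functions without increasing the depth. The total error is at most
$\eps/4+\eps/4+(1-r)=\eps$.
\end{proof}

\subsection{Counting the beamsplitters}

Theorems \ref{th:sqrt} and \ref{th:log} do not bound the size of the matrices
$S_j$. The next construction does, at the price of a worse dependence on $\eps$
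and $\log\tau$. It treats distant frequencies hierarchically, as the fast
multipole method \cite{GR87} treats distant sources. By a {\em component} we
mean a cavity, a phase shifter or a beamsplitter on any two fields.

\begin{theorem}
\label{th:comp}
There is an absolute constant $c_0$ with the following property. For
$0<\eps\le1/2$, every passive system with $m$ fields has an $\eps$-realization
with at most $\eps^{-c_0}m^2(2+\tau)\log^4(2+\tau)$ components, in which no path
meets more than $\eps^{-c_0}m\log^3(2+\tau)$ components.
\end{theorem}
\begin{proof}
In this proof $\preceq$ denotes inequality up to a fixed power of $1/\eps$, and
$T=2+\tau$.

{\em Step 1: discretization.} Let $r=1-\eps/3$ and $Z=(I+rG)(I-rG)^{-1}$. The
Hermitian part $W$ of $Z$ lies between $(\eps/6)I$ and $(6/\eps)I$, and
$\|Z'\|_\infty\le18T/\eps^2$. With $\rho=1-\eps^3/(216T)$ we have
$\|Z(\rho z)-Z(z)\|\le\eps/12$. Replace the Herglotz integral for $Z(\rho z)$ by
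its Riemann sum over the $N$th roots of unity $\lambda_j$:
\[
\tilde Z(z)=\isym H+\frac1N\sum_j\frac{1+t_jz}{1-t_jz}\,W(\lambda_j),\qquad
t_j=\rho\bar\lambda_j .
\]
The integrand has total variation $\preceq T\log T$, uniformly in $z$. So some
power of two $N$ with $1/(1-\rho)\le N\preceq T\log T$ gives
$\|\tilde Z-Z\|_\infty\le\eps/6$. Since $(Z+I)^{-1}$ and $(\tilde Z+I)^{-1}$ are
contractions, $g=I-2(\tilde Z+I)^{-1}$ satisfies $\|g-rG\|_\infty\le\eps/3$.
Hence $\|g-G\|_\infty\le2\eps/3$.

Equip sequences in $\Cbb^m$ with the inner product
$\langle\phi,\phi'\rangle=N^{-1}\sum_j\phi_j^\dag W(\lambda_j)\phi'_j$. Put
$f=(I-g(z))u$ and $\phi_j=f/(1-t_jz)$. Taking the Hermitian part of $\tilde Z$
gives
\begin{equation}
|u|^2-|g(z)u|^2=(1-\rho^2|z|^2)\|\phi\|^2\qquad(|z|\le1). \label{eq:energy}
\end{equation}

{\em Step 2: a tree of junctions.} Arrange the indices in a binary tree of
consecutive blocks $v$, and let $h_v=|v|/N$. Let $\chi_v$ be the restriction of
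$\phi$ to $v$, minus its projection onto the constant sequences on $v$. Thus
$\chi_v=0$ at the leaves. If $v$ has halves $v',v''$, then
\[
\|\chi_v\|^2=\|\chi_{v'}\|^2+\|\chi_{v''}\|^2+|e_v|^2 .
\]
Here $e_v\in\Cbb^m$ lists orthonormal coordinates of the projection of $\chi_v$
onto the sequences that are constant on each half and orthogonal to the
constants on $v$. At the root $o$ we also have
$\|\phi\|^2=\|\chi_o\|^2+|e_*|^2$, where $e_*$ represents the constant part of
$\phi$.

The sequence $\alpha_v=((1-t_jz)\chi_{v,j})_{j\in v}$ lies in the space
$\mathcal V_v$ of sequences $(c+t_jc')_{j\in v}$, which has dimension at most
$2m$. Let $\beta_v$ be the projection of $((1+t_jz)\chi_{v,j})_{j\in v}$ onto
$\mathcal V_v$. In orthonormal coordinates, put
\[
p_v=\tfrac12(h_v^{-1/2}\alpha_v+h_v^{1/2}\beta_v),\qquad
q_v=\tfrac12(h_v^{-1/2}\alpha_v-h_v^{1/2}\beta_v).
\]
Then $|p_v|^2-|q_v|^2=\Re\langle\alpha_v,\beta_v\rangle
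=(1-\rho^2|z|^2)\|\chi_v\|^2$. Let $\lambda_v$ be the first root of unity in the
block $v$, and put
\[
a_v=(1-h_v)\lambda_v,\qquad
c_v=\frac{\rho(1-\bar a_vz)}{\sqrt{1-|a_v|^2}}\,e_v,\qquad
\ell_v=\sqrt{1-\rho^2}\,e_v .
\]
Define $c_*,\ell_*$ in the same way with $a_*=0$. Then
$(1-\rho^2|z|^2)|e_v|^2=|\ell_v|^2+|c_v|^2-|b_{a_v}c_v|^2$.

All these signals are analytic in $z$ and linear in $u$. By the identities just
found, (\ref{eq:energy}) and (F1), there are constant unitaries of size $O(m)$,
which we call junctions, acting as
\begin{align*}
(p_v,q_{v'},q_{v''},b_{a_v}c_v)&\mapsto(q_v,p_{v'},p_{v''},c_v,\ell_v),\\
(u,q_o,b_0c_*)&\mapsto(gu,p_o,c_*,\ell_*).
\end{align*}
Let $V(z)u$ collect all the signals $p,q,c$. A {\em round} consists of the
cavities applied to the signals $c$, followed by all junctions in parallel. It
has no loops, and it maps $(u,Vu,0)$ to $(gu,Vu,\ell)$. A $k\times k$ unitary
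can be built from $O(k^2)$ components with paths of length $O(k)$ \cite{Cle16}.
So a round has $O(m^2N)$ components and paths of length $O(m)$.

{\em Step 3: the internal power.} Let $z\in\Tbb$ and $|u|=1$, so that
$|f|\le2$. For a block $v$ write $h=h_v$ and $s=h+|z-\lambda_v|$. We claim that
\begin{equation}
\frac1{|v|}\sum_{j\in v}\frac1{|1-t_jz|}\lesssim\frac{\log N}s,\qquad
\frac1N\sum_{j\in v}|\chi_{v,j}|\preceq\frac{h^2\log N}{s^2}. \label{eq:tree}
\end{equation}
The projection onto constants is an average with matrix weights of norm
$\preceq1/|v|$. If $s\le20h$, both bounds therefore follow from
$N^{-1}\sum_j|1-t_jz|^{-1}\lesssim\log N$. If $s>20h$, then $|1-t_jz|\gtrsim s$
on $v$, and $\phi$ varies by $\lesssim h/s^2$ there. This proves
(\ref{eq:tree}).

The entry $\alpha_{v,j}$ is the weighted average over $k\in v$ of
$z(t_j-t_k)f/(1-t_kz)$. Hence $\|\alpha_v\|\preceq h^{3/2}s^{-1}\log N$. Unit
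vectors of the two spaces defining $e_v$ and $\beta_v$ have entries
$\preceq h^{-1/2}$. For $\mathcal V_v$ this holds because the standard deviation
of the points $t_j$, $j\in v$, is comparable to their diameter. So
(\ref{eq:tree}) gives $|e_v|,\|\beta_v\|\preceq h^{3/2}s^{-2}\log N$, and
therefore
\[
|p_v|,\;|q_v|,\;|c_v|\preceq(h/s)\log N .
\]
Also $|c_*|\preceq\log N$. The sum of $(h/s)^2$ over one level of the tree is
$\lesssim1$. Thus $\|V\|_\infty^2\preceq\log^3N$.

{\em Step 4: unrolling.} This step is the conversion of \cite{BY23}. Let $R$ be
the least power of two, at least $1$, with $R\ge9\|V\|_\infty^2/\eps^2$. Split
$u$ into $R$ parts $u/\sqrt R$ by a binary tree of beamsplitters, and feed one
part to each of $R$ rounds. Pass the internal fields from each round to the
next, and recombine the $R$ outputs by the inverse tree.

If the internal input of the first round were $Vu/\sqrt R$, the output would be
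exactly $gu$. Setting this input to zero changes the output by at most
$\eps|u|/3$, since the network is unitary on $\Tbb$. We obtain an
$\eps$-realization with $O(m^2NR)$ components and paths of length $O(mR)$.
\end{proof}

\begin{remark}
Suppose that each component multiplies amplitudes by $1-\eta$, and that the
longest path has $L$ components. If idle lines are attenuated to equalize the
paths, the error of this network is at most $\eps+\eta L$. For fixed $m$ and
$\eps$, and $\tau$ polynomial in $n$, a loss $\eta$ of order $1/\log^3n$ is thus
tolerable. The single-field chain of $n$ cavities requires $\eta=O(1/n)$. The
comparison is asymptotic, and the constants have not been optimized.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

Let $m=1$, and consider a layered cascade of depth $d$ with a unit input in its
first field. Let $\psi(z)$ be the vector of all its outputs, and let $v_k(z)$ be
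the signal entering the $k$th cavity $b_{a_k}$. On the closed disc we have
$|\psi|\le1$, and each layer receives power at most one. Summing the change of
inner products over the layers gives
\begin{equation}
\begin{split}
1-\psi(z')^\dag\psi(z)&=\sum_k\overline{v_k(z')}v_k(z)
\big(1-\overline{b_{a_k}(z')}b_{a_k}(z)\big),\\
\sum_k|v_k(z)|^2&\le d .
\end{split}\label{eq:tele}
\end{equation}
We shall also use
\begin{equation}
\begin{split}
|1-\psi(z')^\dag\psi(z)|&\ge\tfrac12|\psi(z')-\psi(z)|^2,\\
1-\overline{b_a(z')}b_a(z)&=\frac{(1-|a|^2)(1-\bar z'z)}{(1-a\bar z')(1-\bar az)} .
\end{split}\label{eq:aux}
\end{equation}
The first bound follows the use of Hilbert's inequality in \cite{HNS02}.

\begin{theorem}
\label{th:lowlog}
Every minimal passive system with one field and $n$ modes satisfies
$d(G,\eps)\ge\pi^{-2}(1-\eps)^2\log n$ for $0\le\eps<1$.
\end{theorem}
\begin{proof}
The argument of $G$ increases by $2\pi n$ around $\Tbb$. So there are points
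$z_1,\ldots,z_{2n}$, in circular order, with $G(z_j)=(-1)^j$. For an
$\eps$-realization put
\[
\Sigma=\sum_{i<j}\frac{|1-\psi(z_i)^\dag\psi(z_j)|}{j-i}.
\]
Keeping the terms with $j-i$ odd and using (\ref{eq:aux}), we get
\[
\Sigma\ge2(1-\eps)^2\sum_{l=1}^n\frac{2n-2l+1}{2l-1}\ge2(1-\eps)^2n\log n .
\]
Let $\theta_{k,l}\ge0$ be the increase of the argument of $b_{a_k}$ from $z_l$
to $z_{l+1}$. Then $\sum_l\theta_{k,l}\le2\pi$ and
$|b_{a_k}(z_i)-b_{a_k}(z_j)|\le\sum_{i\le l<j}\theta_{k,l}$. The Hilbert matrix
$[1/(i+j+1)]_{i,j\ge0}$ has norm $\pi$. Hence, by (\ref{eq:tele}),
\[
\Sigma\le\sum_{k,l}\theta_{k,l}\sum_{i\le l<j}\frac{|v_k(z_i)||v_k(z_j)|}{j-i}
\le\pi^2\sum_{k,j}|v_k(z_j)|^2\le2\pi^2nd .
\]
Comparing the two bounds proves the theorem.
\end{proof}

The second bound concerns a comb of $n$ narrow resonances. Deciding whether a
frequency lies on one of its teeth resembles the search problem of
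\cite{BBBV97}.

\begin{theorem}
\label{th:lowsqrt}
Let $n\ge2$, $r=1-1/n$ and $G(z)=(r+z^n)/(1+rz^n)$. This system has $n$ modes
and $\tau\le2n^2$, and for $0<\eps\le1/4$,
\[
d(G,\eps)\ge\tfrac1{16}\min\{1/\eps,\sqrt n\}.
\]
\end{theorem}
\begin{proof}
Here $\tau=n(1+r)/(1-r)\le2n^2$. Let $z_1,\ldots,z_n$ be the roots of $z^n=-1$.
Then $G(z_j)=-1$, whereas $G(0)=r$. By the maximum principle, an
$\eps$-realization has $|\psi(0)|\ge r-\eps$ and
$|\psi(0)-\psi(z_j)|\ge1+r-2\eps\ge1$. So (\ref{eq:tele}) and (\ref{eq:aux})
give
\[
\sum_k|v_k(0)|^2(1-|a_k|^2)=1-|\psi(0)|^2\le2\eps+\frac2n
\]
and, for each $j$,
\[
\frac12\le\sum_k|v_k(0)||v_k(z_j)|\frac{1-|a_k|^2}{|1-\bar a_kz_j|}.
\]
From the Fourier series of the Poisson kernel,
\[
\frac1n\sum_jk_a(z_j)\le\frac{1+|a|^n}{1-|a|^n}\le1+\frac2{n(1-|a|)}.
\]
Average the preceding inequality over $j$ and apply the Cauchy-Schwarz
inequality in $(j,k)$. This yields
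\[
\frac14\le d\sum_k|v_k(0)|^2\Big(1-|a_k|^2+\frac4n\Big)
\le d\Big(2\eps+\frac2n+\frac{4d}n\Big)\le2\eps d+\frac{6d^2}n .
\]
One of the last two terms is at least $1/8$, which gives the bound.
\end{proof}

Theorems \ref{th:sqrt}, \ref{th:log}, \ref{th:lowlog} and \ref{th:lowsqrt}
combine as follows.

\begin{corollary}
Let $d_n(\eps)$ be the maximum of $d(G,\eps)$ over passive systems with at most
$n$ modes, any number of fields, and $\tau\le2n^2$. For $c\ge1$ and
$n^{-c}\le\eps\le1/4$,
\[
\log n+\min\{1/\eps,\sqrt n\}\;\lesssim\;d_n(\eps)\;\lesssim\;
c\,\min\{1/\eps,\sqrt n\}\,\log^2n .
\]
Moreover, for fixed $c\ge1$ and $\eps\in(0,1/2]$, every minimal single-field
passive system with $n\ge2$ modes and $\tau\le n^c$ has
$d(G,\eps)=\Theta(\log n)$.
\end{corollary}

An error must be allowed in the general upper bounds, as the following example
shows.

\begin{example}
A chain of $n$ identical cavities has $G(z)=z^n$ and $\tau=n$, for suitable
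$\omega_0$ and $\Delta$. Its depth is $\Theta(\log n)$ for each fixed
$\eps\in(0,1/2]$. In an exact realization, however, $\psi=(z^n,0,\ldots,0)$.
Then (\ref{eq:tele}) and (\ref{eq:aux}) give
\[
\sum_k(1-|a_k|^2)\Big|\frac{v_k(z)}{1-\bar a_kz}\Big|^2=\sum_{l=0}^{n-1}|z^l|^2 .
\]
By (F1), each $v_k/(1-\bar a_kz)$ is a polynomial. Thus $b_{a_k}v_k$ is a
polynomial whose degree exceeds that of $v_k$ by at most one. The signals after
$j$ layers therefore have degree at most $j$, and $d(G,0)=n$. So the cascade of
\cite{Nurd10} has the optimal worst-case depth among exact passive realizations.
\end{example}

\section{Conclusions}
\label{sec:concl}

Passive linear quantum stochastic systems can be approximated by passive
cascades far shorter than their number of modes, given auxiliary fields and
additional cavities. At fixed error the depth is at most logarithmic in the
delay-bandwidth product. For a fixed number of fields it stays polylogarithmic
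when every optical component is counted. For $\tau\le2n^2$ and
$n^{-O(1)}\le\eps\le1/4$, the worst-case depth is $\min\{1/\eps,\sqrt n\}$ up to
logarithmic factors. We have not determined those factors. Nor have we decided
whether, at fixed error, the depth is polylogarithmic in $n$ with no restriction
on $\tau$.

\end{document}
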